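# How many instrument values are needed to identify causal peer effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a group of $m$ people with binary treatments, a member's mean outcome involves $2^m-1$ free direct and spillover effects. Under unmeasured confounding, the classical order condition asks for $2^m$ instrument values. We consider groups in which each member responds only to his or her own binary instrument, assume that there is no unmeasured common effect modifier, and allow the instrument vector to have any support. We derive a counting condition on the support that is necessary and sufficient for generic identification of all the effects. When it fails, the same counts give the generic dimension of the identified set. We then show that the smallest possible number of instrument values is exactly $\lceil\log_2(16m/5)\rceil$. It is attained by encouraging nested cohorts of sizes $1,2,2,5,10,20,\ldots$. Four instrument values thus identify all 31 effects in groups of five, and five values identify all 1023 effects in groups of ten. Identification under every strictly monotone first stage takes exactly $m+1$ values. We also give a closed-form, asymptotically normal estimator.

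## 1 Introduction

Encouragement designs are a common way to study how the treatments of spouses, classmates or coworkers affect a person's outcome. The investigator controls or observes an offer, and the members of each group decide whether to take it up. Their decisions may share unmeasured causes with the outcome, through homophily or a common environment, so the offers are used as instrumental variables (IVs).

The number of unknown effects is an obstacle. With $m$ members, the treatment vector has $2^m$ values. The usual IV moment conditions provide one equation per instrument value, so they require every combination of offers to occur (Newey and Powell, 2003). Few experiments have that many arms. In observational studies, eligibility rules often make some combinations impossible.

Two lines of work bear on this problem. The first assumes that each treatment responds only to its own instrument. Kang and Imbens (2016), Blackwell (2017) and Blackwell and Pashley (2023) used this restriction to identify complier effects. Goff (2024) noted that it has testable implications, and Vazquez-Bare (2023) studied weaker restrictions. Luo et al. (2025) combined it with a version of the no unmeasured common effect modifier assumption (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021) to identify population effects in dyads. Each of their formulas is a Wald ratio for one member, computed within a stratum of the *other member's treatment*. They assume that all four instrument combinations occur.

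The second line concerns instruments with few values. Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtained identification for a continuous treatment with a monotone scalar first-stage disturbance. Feng (2020) and Caetano and Escanciano (2021) supplemented the instrument with observed covariates, through matching and separability restrictions respectively. For interference under full compliance, Cortez et al. (2022) showed that a short staggered rollout suffices for the total effect when interactions have low order.

The stratified ratios of Luo et al. (2025) suggest a question that joins the two lines. A peer whose instrument is held fixed can be conditioned on, even though that peer's treatment is confounded and affects the outcome. How few instrument values are needed once this is used fully?

We answer the question exactly, with no auxiliary covariates and no restriction on how the treatments interact. We first reduce identification to a rank condition on the observed first stage (Theorem 1). We then determine which supports satisfy it generically (Theorem 2), and find the smallest such support for every group size (Theorem 3). To our knowledge, neither the characterization nor a logarithmic bound was previously available. One step in the proof of Theorem 2 is an instance of the dimension theory for Hadamard products of linear spaces (Bernstein, 2022; Antolini et al., 2025), which goes back to Lovász and Yemini (1982). That theory gives a minimum over all partitions of the treatment vectors. Our contribution there is to reduce it to explicit counts over sets of members.

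Section 2 gives the model and the rank condition. Section 3 contains the two main theorems. Section 4 treats estimation, Section 5 allows a known set of relevant peers, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Framework and notation

We observe $n$ independent and identically distributed groups with members $[m]=\{1,\ldots,m\}$. Let $Z\in\{0,1\}^m$ be the instruments, $D\in\{0,1\}^m$ the treatments, $Y$ the outcome of one fixed member, and $U$ the unmeasured confounders. The support $\mathcal Z$ of $Z$ is the *design*, and its $K$ elements are the *arms*. The coordinates of $Z$ may be dependent. Any baseline covariates are conditioned on and suppressed. For $S\subseteq[m]$, we write $z_S=(z_k)_{k\in S}$.

**Assumption 1 (Instrumental variables).**

(a) $Z\perp\!\!\!\perp U$.

(b) $\mathrm{pr}(D=d\mid Z=z,U)=p(d\mid z,U)=\prod_{k=1}^m p_k(z_k,U)^{d_k}\{1-p_k(z_k,U)\}^{1-d_k}$.

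(c) $Y=Y(D)$, where each $Y(d)$ is integrable and $Y(d)\perp\!\!\!\perp(Z,D)\mid U$.

Part (b) is the no instrument spillover condition of Luo et al. (2025), written for $m$ members. Since $U$ is arbitrary, it covers both homophily and contextual confounding. Define
$$\mu(d,U)=E\{Y(d)\mid U\},\qquad \mu(d)=E\{Y(d)\},\qquad \Delta(d)=\mu(d)-\mu(0).$$
The target is the function $\Delta$. It determines every average direct, spillover and interaction effect. For two arms, let $A(z,z')=\{k:z_k=z'_k\}$.

**Assumption 2 (No unmeasured common effect modifier).** For all $z,z'\in\mathcal Z$ and all $d,d'$ that agree on $A(z,z')$,
$$\operatorname{cov}\{\mu(d,U)-\mu(d',U),\;p(d\mid z,U)-p(d\mid z',U)\}=0.$$

For a dyad and two arms that differ in one coordinate, this is the covariance condition of Luo et al. (2025), imposed at a fixed value of the other instrument. It holds whenever $U$ does not modify the effects, that is, when $\mu(d,U)-\mu(d',U)$ is constant for all $d,d'$. All our results, including the negative ones, remain true if this stronger condition replaces Assumption 2.

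The *identified set* consists of the values of $\Delta$ in all models that satisfy Assumptions 1 and 2 and reproduce the law of $(Z,D,Y)$. For statements of nonidentification, we exclude boundary cases by a condition on the true law.

**Assumption 3 (Positivity).** Almost surely, $0<p_k(z_k,U)<1$ for all $k$ and $z_k$. Given $U$, each $Y(d)$ has a positive density with respect to a $\sigma$-finite measure $\lambda_d$ that is not concentrated at one point.

Both binary and continuous outcomes are allowed. We use the observed arrays
$$P(z,d)=\mathrm{pr}(D=d\mid Z=z),\qquad \eta(z,d)=E\{Y\,\mathbb I(D=d)\mid Z=z\},$$
and call $P$ the *first stage*. Let $\mathcal N$ be the linear space of real arrays $Q$ on $\mathcal Z\times\{0,1\}^m$ such that, for every two arms, $Q(z,\cdot)$ and $Q(z',\cdot)$ have the same margin on the coordinates $A(z,z')$. Assumption 1 implies $P\in\mathcal N$. For a function $g$ of $d$, write $gQ$ for the array $g(d)Q(z,d)$, and set
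$$\mathcal G(P)=\{g:gP\in\mathcal N\}.$$
This linear space contains the constants.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For all arms $z,z'$, with $A=A(z,z')$, and all $a\in\{0,1\}^A$,*
$$E[\{Y-\Delta(D)\}\mathbb I(D_A=a)\mid Z=z]=E[\{Y-\Delta(D)\}\mathbb I(D_A=a)\mid Z=z'].\tag{1}$$
*Hence the identified set lies in the affine space $\Delta+\{g\in\mathcal G(P):g(0)=0\}$.*

*(b) Under Assumption 3, the identified set contains a neighborhood of $\Delta$ in this affine space. Its dimension is therefore $\dim\mathcal G(P)-1$.*

When two arms differ in one coordinate, solving (1) gives a stratified Wald ratio. When they differ in several, a single comparison need not identify any effect, but it still contributes $2^{|A|}$ equations. Part (b) shows that no other feature of the observed distribution can restore identification when these equations fail to deliver it.

## 3 The order condition and minimal designs

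### 3.1 A necessary and sufficient order condition

Let $\mathcal N_1$ be the affine space of arrays in $\mathcal N$ with $\sum_dQ(z,d)=1$. By Lemma S1, the first stages allowed by Assumption 1 form a polytope with nonempty interior in $\mathcal N_1$. So do the monotone ones, for which $p_k(0,U)\le p_k(1,U)$.

We say that a property holds for *generic* first stages if the exceptions lie in the zero set of a polynomial that does not vanish identically on $\mathcal N_1$. The property then holds on an open dense subset of full measure, both among all first stages and among the monotone ones.

Let $K(S)=|\{z_S:z\in\mathcal Z\}|$ be the number of instrument patterns received by the members in $S$, with $K(\emptyset)=1$. For $C\subseteq[m]$, define
$$e(C)=\sum_{S\subseteq[m]}\{K(S\cup C)-K(S)\}.$$
This counts the equations available for effects that involve only the members in $C$. Indeed, if $g$ depends only on $d_C$, then $E\{g(D)\prod_{k\in S}D_k\mid Z=z\}$ automatically depends only on $z_{S\cup C}$. Membership in $\mathcal G(P)$ requires it to depend only on $z_S$.

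**Theorem 2.** *For every first stage $P$,*
$$\dim\mathcal G(P)-1\;\ge\;\max_{C\subseteq[m]}\{2^{|C|}-1-e(C)\},\tag{2}$$
*and equality holds for generic $P$. In particular, consider the condition*
$$e(C)\ge 2^{|C|}-1\quad\text{for every }C\subseteq[m].\tag{3}$$
*If (3) holds, then $\Delta$ is identified under Assumptions 1 and 2 for generic first stages. If (3) fails, then $\Delta$ is not identified at any law satisfying Assumptions 1–3.*

Condition (3) involves only the design, so it can be checked before any data are collected. Its necessity is a dimension count. Its sufficiency is not, because the coefficients in (1) are sparse and are shared across equations.

To illustrate, partition the members into cohorts of sizes $b_1,\ldots,b_r$. The associated *nested design* has $r+1$ arms, and arm $j=0,\ldots,r$ encourages the first $j$ cohorts. Each group is assigned to one arm and observed once. For this design,
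$$e(C)=\sum_{j:\ \text{cohort }j\text{ meets }C}2^{m-b_j}.\tag{4}$$
With sizes $(1,1,3)$, there are 36 equations for 31 effects. However, only four equations bear on the seven effects of the last cohort, and the identified set generically has dimension three. With sizes $(1,2,2)$, there are only 32 equations, but (3) holds.

The second case can be checked by hand. Label the values of $(d_2,d_3)$ by $a$ and those of $(d_4,d_5)$ by $b$, both modulo 4. The first two arms force any $g\in\mathcal G(P)$ to be free of $d_1$. The next comparison gives two equations in $g(\cdot,b)$ for each $b$, one for each value of $D_1$. The last comparison gives two equations in $g(a,\cdot)$ for each $a$. Small perturbations of the uniform first stage produce arbitrary contrasts here, for example
$$g(b,b)=g(b+1,b)=g(b+2,b),\qquad g(a,a)=g(a,a-1)=g(a,a+1).$$
These equations force $g$ to be constant.

Condition (3) favors arms that are close together, unlike the usual criteria for fractional factorial designs. For 15 members, any two arms of the 16-run orthogonal array differ in eight coordinates. Then $e([15])\le\binom{16}{2}2^7<2^{15}-1$, so that design fails. The six-arm nested design with sizes $(1,2,2,5,5)$ satisfies (3).

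### 3.2 The smallest number of arms

**Theorem 3.** *The smallest number of arms in a design satisfying (3) is*
$$\left\lceil\log_2\frac{16m}{5}\right\rceil.$$
*For $m\le4$, it is attained by the nested designs with sizes $(1)$, $(1,1)$, $(1,1,1)$ and $(1,1,2)$. For $m\ge5$, it is attained by the nested design with sizes $1,2,2,5,10,20,\ldots$, with the last cohort truncated so that the sizes sum to $m$.*

Each additional arm thus doubles the feasible group size, and roughly squares the number of identified effects. The reason is that, once the effects of $s$ members are known, their treatments define $2^s$ strata. These supply enough equations for the $2^s-1$ effects of $s$ further members. The harder part of the theorem is the converse. If $m>5\cdot2^{K-4}$, then no design with $K$ arms, nested or not, identifies $\Delta$ at any law satisfying Assumptions 1–3.

The saving comes from heterogeneity in compliance. Let $\delta_k(U)=p_k(1,U)-p_k(0,U)$.

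**Proposition 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $(\delta_1(U),\ldots,\delta_m(U))$ lies almost surely in a linear subspace of dimension $L$, then identification requires $(K-1)L\ge m$.*

*(b) The smallest design that identifies $\Delta$ whenever all $\delta_k(U)>0$ almost surely has $m+1$ arms.*

Table 1 compares the three requirements.

**Table 1.** Number of arms needed to identify all effects.

| Group size $m$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Classical order condition | 4 | 8 | 32 | 1024 | 1048576 |
| Every strictly monotone first stage | 3 | 4 | 6 | 11 | 21 |
| Generic first stage | 3 | 4 | 4 | 5 | 6 |

## 4 Estimation

Let $\Lambda$ be a matrix with null space $\mathcal N$, for instance the one that takes the differences of margins in (1). Let $M$ be the matrix of the map $g\mapsto\Lambda(gP)$ on $\{g:g(0)=0\}$. Then (1) reads $M\Delta=\Lambda\eta$, and $M$ has full column rank exactly when $\dim\mathcal G(P)=1$. This rank condition depends only on the law of $(Z,D)$.

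Replacing $P$ and $\eta$ by their sample versions within arms gives
$$\widehat\Delta=(\widehat M^{\mathrm T}\widehat M)^{-1}\widehat M^{\mathrm T}\Lambda\widehat\eta .$$

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $E(Y^2)<\infty$ and $\dim\mathcal G(P)=1$. For fixed $m$ and $n\to\infty$, $\sqrt n(\widehat\Delta-\Delta)$ is asymptotically normal, with influence function $(M^{\mathrm T}M)^{-1}M^{\mathrm T}\Lambda\psi$, where*
$$\psi(z,d)=\frac{\mathbb I(Z=z)}{\mathrm{pr}(Z=z)}\big[\{Y-\Delta(d)\}\mathbb I(D=d)-\eta(z,d)+\Delta(d)P(z,d)\big].$$

We make no claim that this estimator is efficient.

## 5 Extension to a known set of peers

Sometimes the outcome is known to depend only on the treatments of a set $J\subseteq[m]$, such as the member and his or her network neighbors. The other members remain useful because their treatments define strata. Let $\mathcal G_J(P)$ consist of the functions in $\mathcal G(P)$ that depend only on $d_J$.

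**Proposition 3.** *Suppose the model also imposes $Y(d)=Y(d_J)$. Then Theorems 1 and 2 hold with $\mathcal G_J(P)$ in place of $\mathcal G(P)$, and with $C$ ranging over the subsets of $J$. The counts $e(C)$ are unchanged.*

For example, take two arms, one encouraging nobody and the other encouraging exactly $J$. Then $e(C)=2^{m-|J|}$ for every nonempty $C\subseteq J$. For $|J|\ge2$, all effects are generically identified if and only if $m\ge2|J|$. In this special case, the members outside $J$ play the role of the separable covariates of Caetano and Escanciano (2021).

## 6 Conclusion

When each member responds only to his or her own instrument, condition (3) replaces the classical order condition. The number of instrument values needed for generic identification then falls from $2^m$ to $\lceil\log_2(16m/5)\rceil$.

These results concern identification, not precision. There are still $2^m-1$ parameters, so the number of groups must be large, and the smallest designs will be weakly identified when compliance varies little. Assumptions 1(b) and 2 also remain substantive. It would be useful to know how precision improves between the generic minimum and $m+1$ arms, and how (3) changes when peers act only through a summary such as the number treated.

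## References

Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics*, 13, 113036.

Antolini, D., Dewar, S., and Tanigawa, S. (2025). Dilworth truncations and Hadamard products of linear spaces. arXiv:2508.04798.

Bernstein, D. I. (2022). Generic symmetry-forced infinitesimal rigidity: translations and rotations. *SIAM Journal on Applied Algebra and Geometry*, 6. arXiv:2003.10529.

Blackwell, M. (2017). Instrumental variable methods for conditional effects and causal interaction in voter mobilization experiments. *Journal of the American Statistical Association*, 112.

Blackwell, M. and Pashley, N. E. (2023). Noncompliance and instrumental variables for $2^K$ factorial experiments. *Journal of the American Statistical Association*, 118.

Caetano, C. and Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. *Econometric Theory*, 37.

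Cortez, M., Eichhorn, M., and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *Advances in Neural Information Processing Systems*, 35.

Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association*, 116.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83.

Feng, J. (2020). Matching points: supplementing instruments with covariates in triangular models. arXiv:1904.01159.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Kang, H. and Imbens, G. (2016). Peer encouragement designs in causal inference with partial interference and identification of local average network effects. arXiv:1609.04464.

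Karger, D. R. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82.

Lovász, L. and Yemini, Y. (1982). On generic rigidity in the plane. *SIAM Journal on Algebraic and Discrete Methods*, 3.

Luo, S., Shuai, K., Zhang, Y., Li, W., and He, Y. (2025). Identification and estimation of causal peer effects using instrumental variables. arXiv:2504.05658.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71.

Oxley, J. (2011). *Matroid Theory*, 2nd edition. Oxford University Press.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83.

Vazquez-Bare, G. (2023). Causal spillover effects using instrumental variables. *Journal of the American Statistical Association*, 118.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B*, 80.

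Wei, V. K. (1991). Generalized Hamming weights for linear codes. *IEEE Transactions on Information Theory*, 37.

---

# Supplementary Material

## S1 Preliminaries

Let $\chi_S(d)=(-1)^{\sum_{k\in S}d_k}$. Let $F_S$ be the space of functions on $\mathcal Z$ that depend only on $z_S$, so that $\dim F_S=K(S)$. Two functions of $d$ have the same margin on $A$ exactly when their coefficients on $\chi_S$ agree for all $S\subseteq A$. Therefore
$$\mathcal N=\bigoplus_{S\subseteq[m]}F_S\,\chi_S.\tag{S1}$$

A *response type* $\theta$ is a list of maps $\theta_k:\{0,1\}\to\{0,1\}$, $k\in[m]$. Put $Q^\theta(z,d)=\prod_k\mathbb I\{\theta_k(z_k)=d_k\}$. The first stages allowed by Assumption 1 are the convex combinations of the $Q^\theta$. The monotone first stages are the convex combinations that use only nondecreasing maps. The next fact is familiar from the study of no-signalling models (Abramsky and Brandenburger, 2011).

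**Lemma S1.** *Every $Q^\theta$ lies in $\mathcal N$, and those with nondecreasing maps span $\mathcal N$.*

*Proof.* We have $\mathbb I\{\theta_k(z_k)=d_k\}=\{1+(-1)^{\theta_k(z_k)}(-1)^{d_k}\}/2$. This lies in the span of $1$, $(-1)^{d_k}$ and $z_k(-1)^{d_k}$, and the three nondecreasing maps give a basis of that span. Taking products over $k$ and restricting to $\mathcal Z$ gives the space (S1). ∎

## S2 The proof of Theorem 1

**(a)** Let $\varepsilon(d,U)=\mu(d,U)-\mu(d)$. Since $P\in\mathcal N$, we may replace $\Delta$ by $\mu$ in (1). By Assumption 1, the difference between the two sides is then
$$\sum_{d:\,d_A=a}E\big[\varepsilon(d,U)\{p(d\mid z,U)-p(d\mid z',U)\}\big].$$
The terms in braces sum to zero by Assumption 1(b). We may therefore replace $\varepsilon(d,U)$ by $\varepsilon(d,U)-\varepsilon(d',U)$, for one fixed $d'$ with $d'_A=a$. Each summand is now a covariance in Assumption 2, which proves (1).

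Equation (1) says that $\eta-\Delta P\in\mathcal N$. Any two solutions thus differ by an element of $\mathcal G(P)$.

**(b)** We first pass to a finite latent variable. Given $U$, draw all $\theta_k(z_k)$ independently with means $p_k(z_k,U)$. Write $q(\theta\mid U)>0$ for the resulting law, and $f_d(y\mid U)$ for the density of $Y(d)$. Set
$$q_\theta=E\{q(\theta\mid U)\}>0,\qquad f_{\theta,d}(y)=E\{q(\theta\mid U)f_d(y\mid U)\}/q_\theta>0.$$

Consider the model with latent variable $\theta\sim q$ and treatments $D_k=\theta_k(Z_k)$. Given $\theta$, let $Y(d)$ have density $f_{\theta,d}$, and let $Z$ be independent of $\theta$ and the potential outcomes. This model satisfies Assumption 1 and has the same $\mu$. It has the same observed law because
$$\sum_\theta q_\theta Q^\theta(z,d)f_{\theta,d}(y)=E\{p(d\mid z,U)f_d(y\mid U)\}.\tag{S2}$$
Its conditional means are $E\{\mu(d,U)\mid\theta\}$, and $E\{Q^\theta(z,d)\mid U\}=p(d\mid z,U)$. The covariances in Assumption 2 are therefore unchanged. Effects that were constant in $U$ are constant in $\theta$.

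For each $d$, choose a function $\sigma_d$ with
$$\int\sigma_d\,d\lambda_d=0,\qquad \int y\,\sigma_d(y)\,\lambda_d(dy)=1,$$
and with $|\sigma_d|$ bounded by a multiple of $\min_\theta f_{\theta,d}$. To construct it, split the line into two half-lines of positive $\lambda_d$-measure, normalize the restrictions of $\min_\theta f_{\theta,d}$ to each, and rescale their difference.

Let $g\in\mathcal G(P)$ with $g(0)=0$. By Lemma S1, we can write $gP=\sum_\theta q_\theta c_\theta Q^\theta$, with $c_\theta$ depending linearly on $g$. For all sufficiently small $g$,
$$f'_{\theta,d}=f_{\theta,d}+\{g(d)-c_\theta\}\sigma_d$$
is a probability density. Replacing $f$ by $f'$ changes the left side of (S2) by
$$\sigma_d(y)\Big\{g(d)P(z,d)-\sum_\theta q_\theta c_\theta Q^\theta(z,d)\Big\}=0.$$
It changes each conditional effect by the constant $g(d)-g(d')$. The new model therefore satisfies the same assumptions, has the same observed law, and has target $\Delta+g$. ∎

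## S3 The proofs of Theorem 2 and Proposition 3

If $Y(d)=Y(d_J)$, the proof in Section S2 applies with $g$, $f_{\theta,d}$ and $\sigma_d$ depending on $d$ only through $d_J$. It remains to prove the dimension formula for general $J$. Theorem 2 is the case $J=[m]$, and the statements about identification then follow from Theorem 1.

### S3.1 The lower bound

A *code* is a nonempty family $\mathcal C$ of subsets of $J$ that is closed under symmetric difference $\triangle$. Define
$$\mathcal L_{\mathcal C}=\operatorname{span}\{\chi_c:c\in\mathcal C\},\qquad \mathcal N_{\mathcal C}=\operatorname{span}\{gQ:g\in\mathcal L_{\mathcal C},\ Q\in\mathcal N\},$$
$$\phi(\mathcal C)=|\mathcal C|-\dim\mathcal N_{\mathcal C}+\dim\mathcal N.$$
The map $g\mapsto gP+\mathcal N$ sends $\mathcal L_{\mathcal C}$ to $\mathcal N_{\mathcal C}/\mathcal N$, and its kernel lies in $\mathcal G_J(P)$. Hence
$$\dim\mathcal G_J(P)\ge\phi(\mathcal C)\quad\text{for every }P\in\mathcal N\text{ and every code }\mathcal C.\tag{S3}$$

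By (S1) and the identity $\chi_c\chi_S=\chi_{c\triangle S}$,
$$\dim\mathcal N_{\mathcal C}=\sum_{S\subseteq[m]}\dim\Big(\sum_{c\in\mathcal C}F_{S\triangle c}\Big).\tag{S4}$$
If $\mathcal C$ is the power set of $C$, the inner sum of spaces is $F_{S\cup C}$, so $\phi(\mathcal C)=2^{|C|}-e(C)$. This proves (2).

For generic equality, we show that (S3) is attained by some code, and then that $\phi$ is maximized by a power set.

### S3.2 Equality for some code

Let $\Omega=\{0,1\}^J$, viewed as a group under addition modulo 2, and let $\mathcal L$ be the space of all real functions on $\Omega$. For $Q\in\mathcal N$ and $B\subseteq\Omega$, put
$$\mathcal T(Q)=\mathcal N+\mathcal LQ,\qquad \rho(B)=\max_{Q\in\mathcal N}\dim 1_B\mathcal T(Q),$$
where $1_B$ is the indicator of $d_J\in B$.

Consider the arrays $Q\in\mathcal N$ that fail to attain at least one of these finitely many maxima. They form a proper algebraic subset of $\mathcal N$ that is invariant under nonzero scaling, so this subset cannot contain $\mathcal N_1$. A generic first stage therefore attains all the maxima. Fix such a $P$ and write $\mathcal T=\mathcal T(P)$.

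The set $\mathcal A=\{g\in\mathcal L:g\mathcal T\subseteq\mathcal T\}$ is an algebra containing the constants. It is therefore spanned by the indicators of the blocks of a partition $\Pi$ of $\Omega$. We always have $\mathcal T\subseteq1_B\mathcal T\oplus1_{\Omega\setminus B}\mathcal T$, with equality exactly when $1_B\in\mathcal A$. Thus
$$1_B\in\mathcal A\iff\rho(B)+\rho(\Omega\setminus B)=\rho(\Omega).$$

Translations of $d_J$ preserve $\mathcal N$ and $\mathcal L$. They therefore preserve $\rho$, and hence permute the blocks of $\Pi$. If $H$ is the block containing $0$ and $h\in H$, then $H+h$ is a block containing $0$, so $H+h=H$. Thus $H$ is a subgroup and $\Pi$ consists of its cosets. It follows that $\mathcal A=\mathcal L_{\mathcal C}$ for the code $\mathcal C=\{c\subseteq J:\chi_c=1\text{ on }H\}$. In particular,
$$|\Pi|=|\mathcal C|,\qquad \mathcal N_{\mathcal C}=\bigoplus_{B\in\Pi}1_B\mathcal N,\qquad \mathcal T=\bigoplus_{B\in\Pi}1_B\mathcal T.$$

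Fix $B\in\Pi$. For $Q\in\mathcal N$, let $M_Q$ send $g\in1_B\mathcal L$ to the class of $gQ$ modulo $1_B\mathcal N$. This map is linear in $Q$. Its rank is $\dim1_B\mathcal T(Q)-\dim1_B\mathcal N$, which is maximal at $Q=P$.

We claim that every $M_Q$ maps $\ker M_P$ into the image of $M_P$. Otherwise, take $g\in\ker M_P$ with $M_Qg$ outside that image, and take $g_1,\ldots,g_s$ whose images under $M_P$ form a basis of it. For small $\epsilon\ne0$, the vectors $M_{P+\epsilon Q}g_i$ and $\epsilon^{-1}M_{P+\epsilon Q}g=M_Qg$ are linearly independent. This contradicts maximality of the rank.

Consequently, any $g\in\ker M_P$ satisfies $g\mathcal N\subseteq1_B\mathcal T\subseteq\mathcal T$. Also $g\mathcal LP\subseteq\mathcal LP$, so $g\in\mathcal A$. Since $g$ is supported on the block $B$, it is a multiple of $1_B$. Conversely, $1_B\in\ker M_P$. Hence
$$\dim1_B\mathcal T=\dim1_B\mathcal N+|B|-1.$$

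Summing over the blocks gives $\dim\mathcal T=\dim\mathcal N_{\mathcal C}+|\Omega|-|\mathcal C|$. By the definition of $\mathcal T$, we also have $\dim\mathcal T=\dim\mathcal N+|\Omega|-\dim\mathcal G_J(P)$. Therefore $\dim\mathcal G_J(P)=\phi(\mathcal C)$.

### S3.3 Reduction to sets of members

Let $\mathcal C$ be a maximizer of $\phi$ of largest cardinality, and suppose it is not a power set. Then there are $c_0\in\mathcal C$ and $k\in c_0$ with $\{k\}\notin\mathcal C$. Define the codes
$$\mathcal C^-=\{c\in\mathcal C:k\notin c\},\qquad \mathcal C^+=\mathcal C\cup(\mathcal C\triangle\{k\}).$$
Their sizes are $|\mathcal C|/2$ and $2|\mathcal C|$.

For a family $\mathcal E$ of subsets of $[m]$, write $F(\mathcal E)=\sum_{S\in\mathcal E}F_S$. Formula (S4) says that $\dim\mathcal N_{\mathcal C}=|\mathcal C|\sum_{\mathcal E}\dim F(\mathcal E)$, where $\mathcal E$ runs over the cosets of $\mathcal C$ among all subsets of $[m]$.

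Each coset of $\mathcal C^+$ splits into four cosets of $\mathcal C^-$:
$$\mathcal E_0,\qquad \mathcal E_1=\mathcal E_0\triangle\{k\},\qquad \mathcal E'_0=\mathcal E_1\triangle c_0,\qquad \mathcal E'_1=\mathcal E_0\triangle c_0.$$
We choose the labels so that the sets in $\mathcal E_0$ and $\mathcal E_0'$ omit $k$. The corresponding spaces $V_0,V_1,V'_0,V'_1$, obtained by applying $F$, satisfy $V_0\subseteq V_1$ and $V'_0\subseteq V'_1$.

The two cosets of $\mathcal C$ are $\mathcal E_0\cup\mathcal E'_1$ and $\mathcal E_1\cup\mathcal E'_0$. Let $x=\dim(V_0+V'_1)+\dim(V_1+V'_0)$. These two spaces have sum $V_1+V_1'$, and their intersection contains $V_0+V_0'$. Hence
$$x\ge\dim(V_1+V'_1)+\dim(V_0+V'_0).$$
We also have $x\ge\dim V_1+\dim V'_1$. Twice the first inequality plus the second gives
$$3x\ge2\dim(V_1+V'_1)+\dim V_0+\dim V_1+\dim V'_0+\dim V'_1.$$

Multiplying by $|\mathcal C|$ and summing over the cosets of $\mathcal C^+$, we obtain
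$$3\dim\mathcal N_{\mathcal C}\ge\dim\mathcal N_{\mathcal C^+}+2\dim\mathcal N_{\mathcal C^-}.$$
Since $3|\mathcal C|=|\mathcal C^+|+2|\mathcal C^-|$, it follows that $3\phi(\mathcal C)\le\phi(\mathcal C^+)+2\phi(\mathcal C^-)$. Then $\mathcal C^+$ is a larger maximizer, which is a contradiction. ∎

## S4 The proof of Theorem 3

Let $\kappa(R)=K-K([m]\setminus R)$ be the number of arms lost by erasing the coordinates in $R$. Expectations in this section are over a uniformly random subset $R$. Setting $S=[m]\setminus R$ and $C=[m]\setminus T$ turns (3) into
$$\gamma(T):=E\{\kappa(R)-\kappa(R\cap T)\}\ge2^{-|T|}-2^{-m}\quad\text{for all }T\subseteq[m].\tag{S5}$$

### S4.1 The construction

For a nested design with cohorts $B_j$ of sizes $b_j$, $\kappa(R)$ is the number of cohorts contained in $R$. Hence $\gamma(T)=\sum_{j:B_j\not\subseteq T}2^{-b_j}$, which is (4).

Consider the designs in the theorem. Condition (S5) is immediate if $m=1$ or $T=[m]$. Otherwise $\sum_j2^{-b_j}\ge1$, which settles $T=\emptyset$ and gives $\gamma(T)\ge1/2$ when $|T|=1$.

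For $|T|\ge2$, let $B_j$ be the first cohort not contained in $T$. If $j\le2$, then $b_j\le2\le|T|$. If $j\ge3$, then $b_j\le b_1+\cdots+b_{j-1}\le|T|$. In both cases $\gamma(T)\ge2^{-|T|}$. Each of these designs has $\lceil\log_2(16m/5)\rceil$ arms.

### S4.2 Two lemmas

We use the matroid union theorem (Oxley, 2011, Section 11.3). It states that, for matroids on a finite set $I$ with rank functions $\mathrm{rk}_j$, the largest union of one independent set from each matroid has size
$$\min_{A\subseteq I}\Big\{|I\setminus A|+\sum_j\mathrm{rk}_j(A)\Big\}.$$
The idea of controlling the rank of a random subset by packing independent sets is taken from Karger (1998).

**Lemma S2.** *Let $\ell_k$, $k\in I$, be finitely many linear functionals on a space of dimension $r$. Let $\nu(R)$ be the dimension of the common kernel of the $\ell_k$ with $k\notin R$. Suppose that integers $0\le b_1\le\cdots\le b_r$ satisfy $|R|\ge b_1+\cdots+b_{\nu(R)}$ for all $R\subseteq I$. Then $E\nu(R)\le\sum_{l}2^{-b_l}$.*

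*Proof.* Let $\mathrm{rk}(A)=r-\nu(I\setminus A)$ be the rank of $\{\ell_k:k\in A\}$, and let $r_j=|\{l:b_l\ge j\}|$ for $j\ge1$. Then
$$\sum_j\max\{r_j-\mathrm{rk}(A),0\}=b_1+\cdots+b_{\nu(I\setminus A)}\le|I\setminus A|.$$
Apply the union theorem with $\mathrm{rk}_j=\min(\mathrm{rk},r_j)$. It gives disjoint linearly independent sets $I_j$ with $|I_j|=r_j$.

Let $\rho_j$ be the rank of $(I_j\cup I_{j+1}\cup\cdots)\setminus R$. Condition on the erasures in $I_{j+1},I_{j+2},\ldots$. At least $r_j-\rho_{j+1}$ elements of $I_j$ are linearly independent modulo the span of the surviving elements of those sets, and each avoids $R$ with probability $1/2$. Hence $E\rho_j\ge(r_j+E\rho_{j+1})/2$. Iterating gives
$$r-E\nu(R)\ge E\rho_1\ge\sum_j2^{-j}r_j=\sum_l(1-2^{-b_l}).\qquad∎$$

For a sequence $b_1,\ldots,b_r$, write
$$s_i=\sum_{l\le i}b_l,\qquad h_i=\sum_{l\le i}2^{-b_l},\qquad t_i=\sum_{l>i}2^{-b_l}.$$

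**Lemma S3.** *Let $0\le b_1\le\cdots\le b_r$ be integers with sum $m$. Suppose that*
$$h_r+2^{-m}\ge1,\tag{S6}$$
*and that, for every $1\le i<r$ with $b_{i+1}\ge b_i+2$,*
$$2^{-s_i}\le t_i(h_i+2^{-s_i})+2^{-m}.\tag{S7}$$
*Then $m\le5\cdot2^{r-3}$.*

*Proof.* The function $f(b)=b+2^{-b}$ is increasing on the nonnegative integers. Let $\Phi_j=\sum_{l\le j}f(b_l)=s_j+h_j$. Let $\Phi_j^*$ be the same sum for the sequence $1,2,2,5,10,20,\ldots$, and put $\tau_j=5\cdot2^{j-3}$. Then
$$\Phi^*_0=0,\quad\Phi_1^*=1.5,\quad\Phi_2^*=3.75,\qquad \tau_j+1\le\Phi_j^*<\tau_j+1.04\quad(j\ge3).$$

If $\Phi_r\le\Phi_r^*$, then (S6) gives $m+1-2^{-m}\le\Phi_r^*$. This implies $m\le1$ for $r=1$, $m\le2$ for $r=2$, and $m\le\tau_r$ for $r\ge3$, as required.

Otherwise, let $i<r$ be the last index with $\Phi_i\le\Phi_i^*$. For $i<j\le r$,
$$(j-i)f(b_j)\ge\Phi_j-\Phi_i>\Phi_j^*-\Phi_i^*.\tag{S8}$$
When $i\le2$, this gives $b_j\ge j$ for $j\ge5$. When $i=2$, it gives $b_j\ge j+1$ for $j\ge5$. Indeed, the lower bounds on $f(b_5)$ are $4.2$, $4.875$ and $5.75$ for $i=0,1,2$, and $f(b_j)>(\tau_j+1)/j>j+1/2$ for $j\ge6$.

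We now obtain a contradiction for each $i$. Statements about $b_j$ apply only when $j\le r$.

*Case $i=0$.* By (S8), $b_1\ge2$ and $b_4\ge3$. Hence $h_r<3/4+1/8+1/16=15/16$. If $r\ge2$, then $m\ge4$. If $r=1$, then $h_r+2^{-m}\le1/2$. Either way (S6) fails.

*Case $i=1$.* Here $b_1\le1$, and (S8) gives $b_2\ge3$ and $b_4\ge4$. Hence $t_1<1/8+1/8+1/16+1/16=3/8$. Since $h_1=2^{-s_1}$, (S7) yields $1\le2t_1+2^{s_1-m}<7/8$.

*Case $i=2$.* Here $(b_1,b_2)$ is one of $(0,0)$, $(0,1)$, $(1,1)$, $(0,2)$ and $(1,2)$. From $\Phi_3>6$ we get $b_3\ge3$ and $s_3\ge4$. If $r\ge4$, then $f(b_3)+f(b_4)>7.25>f(3)+f(4)$, so $2^{-b_3}+2^{-b_4}\le5/32$. It follows that
$$t_2+2^{-m}\le3/16.$$
For $r=3$, the left side is at most $1/8+1/16$. For $r\ge4$, we have $m\ge r+1$, and it is at most $5/32+\sum_{j=5}^r2^{-j-1}+2^{-r-1}=3/16$. There are three subcases.

- For $(1,2)$, (S6) gives $1\le3/4+3/16$.
- For $(0,2)$, (S7) at index 1 gives $1\le2(1/4+3/16)$.
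- For $(0,0)$, $(0,1)$ and $(1,1)$, the values of $h_2+2^{-s_2}$ are $3$, $2$ and $5/4$. Then (S7) at index 2 gives $1\le9/16$, $1/2\le3/8$ and $1/4\le15/64$, respectively.

All of these inequalities are false.

*Case $i\ge3$.* Write $\tau=\tau_i\ge5$. Since $\Phi^*_{i+1}-\Phi^*_i=f(\tau)$, (S8) gives $b_{i+1}\ge\tau+1$. Since $f(b_i)\le\Phi_i-2<\tau$, we have $b_i\le\tau-1$. Thus (S7) applies at $i$.

For $l\ge2$, (S8) gives $f(b_{i+l})>\tau(2^l-1)/l\ge\tau+l+1/2$, so $b_{i+l}\ge\tau+l+1$. Hence $t_i\le\frac34\,2^{-\tau}$.

Let $u=\tau-s_i$, which is an integer. From $\Phi_i\le\Phi_i^*$ we get $h_i<u+1.04\le1.04\cdot2^u$. Multiplying (S7) by $2^{s_i}$ now gives
$$1\le t_i(2^{s_i}h_i+1)+2^{s_i-m}\le\tfrac34(1.04+2^{-5})+2^{-6}<1.\qquad∎$$

### S4.3 The converse

Let $\mathcal Z$ satisfy (3), and put $r=K-1$. Every coordinate varies over $\mathcal Z$, since otherwise $e(\{k\})=0$ for some $k$. On the $r$-dimensional space $V=\{x\in\mathbb R^{\mathcal Z}:\sum_zx_z=0\}$, define the nonzero functionals $\ell_k(x)=\sum_zx_zz_k$. Let
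$$V(R)=\{x\in V:\ell_k(x)=0\text{ for all }k\notin R\},\qquad\nu(R)=\dim V(R).$$
The vector $1_z-1_{z'}$ lies in $V(R)$ exactly when the arms $z$ and $z'$ agree outside $R$. Such vectors span a space of dimension $\kappa(R)$, so $\kappa(R)\le\nu(R)$.

Let $w_l=\min\{|R|:\nu(R)\ge l\}$. These numbers are analogues of generalized Hamming weights (Wei, 1991). Since no $\ell_k$ is zero, $w_r=m$. Among the integer sequences $0\le b_1\le\cdots\le b_r$ with $s_r=m$ and $s_l\le w_l$ for all $l$, choose one that maximizes $\sum_ls_l$. The class is nonempty because it contains $(0,\ldots,0,m)$. We verify the two hypotheses of Lemma S3.

*Verification of (S6).* We have $|R|\ge w_{\nu(R)}\ge s_{\nu(R)}$ for every $R$. Condition (S5) at $T=\emptyset$ and Lemma S2 give
$$1-2^{-m}\le E\kappa(R)\le E\nu(R)\le h_r.\tag{S9}$$

*Verification of (S7).* Suppose $b_{i+1}\ge b_i+2$. Then $s_i=w_i$, since otherwise moving one unit from $b_{i+1}$ to $b_i$ would give an admissible sequence with a larger $\sum_ls_l$. Choose $T$ with $|T|=s_i$ and $\nu(T)\ge i$. Since $w_{i+1}\ge s_{i+1}>s_i$, we have $\nu(T)=i$.

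Put $\xi=\nu(R\cup T)-i$. Apply Lemma S2 to $V(T)$, with the functionals indexed by $T$ and the sequence $b_1,\ldots,b_i$. Apply it again to $V/V(T)$, with the remaining functionals and the sequence $b_{i+1},\ldots,b_r$. In both cases the hypothesis follows from $|R'|\ge s_{\nu(R')}$, used for $R'\subseteq T$ and for $R'\supseteq T$ respectively. We obtain
$$E\nu(R\cap T)\le h_i,\qquad E\xi\le t_i.$$

Since $V(R)\cap V(T)=V(R\cap T)$ and $V(R)+V(T)\subseteq V(R\cup T)$, we have
$$\kappa(R)\le\nu(R)\le\xi+\nu(R\cap T).$$
If $\xi=0$, then $V(R)\subseteq V(T)$. Arms that agree outside $R$ then agree outside $R\cap T$, so $\kappa(R)=\kappa(R\cap T)$. In all cases, therefore,
$$\kappa(R)-\kappa(R\cap T)\le\xi\,\{1+\nu(R\cap T)-\kappa(R\cap T)\}.$$

The two factors on the right are nonnegative. They are also independent, because they depend on $R\setminus T$ and $R\cap T$ respectively. Let $y=\gamma(T)+2^{-m}$. By (S9), $E\kappa(R\cap T)=E\kappa(R)-\gamma(T)\ge1-y$. Taking expectations gives
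$$y\le t_i(h_i+y)+2^{-m}.$$
By (S5), $y\ge2^{-s_i}$, so (S7) follows when $t_i\le1$. It is trivial when $t_i>1$.

Lemma S3 now gives $m\le5\cdot2^{K-4}$, that is, $K\ge\log_2(16m/5)$. ∎

## S5 The proof of Proposition 1

**(a)** Let $g(d)=\sum_k\beta_kd_k$. For arms $z,z'$ with $A=A(z,z')$, Assumption 1 gives
$$\begin{aligned}&E\{g(D)\mathbb I(D_A=a)\mid Z=z\}-E\{g(D)\mathbb I(D_A=a)\mid Z=z'\}\\&\qquad=E\Big\{\mathrm{pr}(D_A=a\mid Z=z,U)\sum_k\beta_k(z_k-z'_k)\delta_k(U)\Big\}.\end{aligned}$$
Fix an arm $z^0$. The right side vanishes for all pairs of arms if $\sum_k\beta_k(z_k-z^0_k)v_k=0$ for every other arm $z$ and every $v$ in a basis of the given subspace. These are $(K-1)L$ linear equations in $\beta$. If $(K-1)L<m$, they have a nonzero solution. Then $\mathcal G(P)$ contains a nonconstant function, and Theorem 1(b) applies.

**(b)** Taking the $\delta_k$ to be positive constants in part (a) shows that $K\ge m+1$ is necessary.

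For sufficiency, use the nested design with $m$ cohorts of size one. For each $k$, two of its arms differ only in coordinate $k$. For these arms, any $g\in\mathcal G(P)$ satisfies
$$\{g(1,d_{-k})-g(0,d_{-k})\}\,E\{\delta_k(U)\,\mathrm{pr}(D_{-k}=d_{-k}\mid Z=z,U)\}=0$$
for every configuration $d_{-k}$ of the other members. The expectation is positive. Thus $g$ depends on no coordinate, and Theorem 1(a) gives identification. ∎

## S6 The proof of Proposition 2

We have $\widehat M\to M$ in probability, so $\widehat M$ has full column rank with probability tending to one. Theorem 1 gives $\Lambda(\eta-\Delta P)=0$. On the full-rank event, therefore,
$$\widehat\Delta-\Delta=(\widehat M^{\mathrm T}\widehat M)^{-1}\widehat M^{\mathrm T}\Lambda\{(\widehat\eta-\Delta\widehat P)-(\eta-\Delta P)\}.$$
The array in braces consists of centered sample means within arms. It equals the sample average of $\psi$ plus $o_p(n^{-1/2})$. The central limit theorem and Slutsky's lemma complete the proof. ∎
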